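\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\allowdisplaybreaks

\begin{document}
\title{Lower Bounds for Secret Sharing on Relaxations of the Binary Affine Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider perfect secret sharing for seven access structures, the ports of the matroids $AG(3,2)'$, $F_8$ and $Q_8$. The known lower bounds on their information ratios were found by linear programming and range from $17/15$ to $52/45$. We improve all seven. The new bounds range from $47/41$ to $7/6$ and apply to linear and non-linear schemes alike. We use the copy lemma, keep the nonnegative terms that are usually discarded when an information inequality is derived, and estimate these terms from the access structure and its symmetries. The proofs need no computer. The exact ratios remain unknown.
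\end{abstract}

\section{Introduction}
In a secret sharing scheme \cite{B79,Sh79}, prescribed groups of participants can reconstruct a secret from their shares, and the other groups learn nothing about it. The information ratio of an access structure measures how much larger than the secret some share has to be. For matroid ports, Shannon-type inequalities give only the trivial lower bound $1$, so these structures are a natural test for non-Shannon-type methods.

Farr\`as, Kaced, Mart\'in and Padr\'o \cite{FKMP20} obtained lower bounds for seven ports of eight-point matroids. G\"urp\i nar \cite{G22,G24} improved them by solving linear programs that combine the copy lemma with symmetry constraints. Bamiloshin and Farr\`as \cite{BF24} later used Ahlswede--K\"orner extensions, and report bounds for these matroids that match G\"urp\i nar's. We know of no better published bounds. In this paper we raise each of the seven; Table~\ref{t:bounds} gives the old and new values.

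Section~\ref{s:prelim} contains the definitions, the earlier work on which we build, and three lemmas about copies. Section~\ref{s:sym} reduces the problem to symmetric schemes. In Section~\ref{s:est} we derive inequalities for such schemes, and in Section~\ref{s:main} we combine them to prove the main theorem.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|l|l|}
\hline
Structure & \cite{FKMP20} & \cite{G22} & Theorem~\ref{t:main}\\
\hline
$\cA$ & $9/8$ & $57/50=1.14$ & $99/86=1.151\ldots$\\
$\cA^*$ & $33/29$ & $52/45=1.155\ldots$ & $7/6=1.166\ldots$\\
$\cF$ & $9/8$ & $17/15=1.133\ldots$ & $31/27=1.148\ldots$\\
$\cF^*$ & $42/37$ & $8/7=1.142\ldots$ & $89/77=1.155\ldots$\\
$\hF$ & $42/37$ & $23/20=1.15$ & $131/113=1.159\ldots$\\
$\cQ$ & $9/8$ & $17/15=1.133\ldots$ & $47/41=1.146\ldots$\\
$\cQ^*$ & $33/29$ & $8/7=1.142\ldots$ & $89/77=1.155\ldots$\\
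\hline
\end{tabular}
\smallskip
\caption{Lower bounds on the information ratio.}\label{t:bounds}
\end{table}

\section{Information Inequalities and Secret Sharing}\label{s:prelim}
\subsection{Entropies}
All random variables have finite range, and juxtaposition denotes a tuple. Besides the chain rule we use three standard facts:
\begin{align}
I(X;Y|WZ)&=I(X;Y|W)+I(Z;XYW)+I(Z;W)\notag\\
&\quad-I(Z;XW)-I(Z;YW),\label{e:S1}\\
I(X;Y|Z)&\ge I(X;Y)-I(Z;Y),\label{e:S2}\\
H(X|W)&\le H(X|PW)+H(X|QW)\notag\\
&\quad+I(P;Q|W).\label{e:S3}
\end{align}

\subsection{Non-Shannon-Type Inequalities}
Zhang and Yeung \cite{ZhY98} found the first information inequality that does not follow from the nonnegativity of conditional mutual information. Their method was later stated as follows \cite{DFZ11}.

\begin{lem}[Copy Lemma]
Let $X,Y$ be tuples from a finite family of jointly distributed variables. The family can be extended by a tuple $Y'$ such that $(X,Y')$ is distributed as $(X,Y)$, and $Y'$ is independent of the old family given $X$.
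\end{lem}

We call $Y'$ a \emph{copy of $Y$ over $X$}.

Non-Shannon-type inequalities entered secret sharing through the work of Beimel, Livne and Padr\'o on the V\'amos matroid \cite{BLP08}. Later papers put the auxiliary variables directly into a linear program \cite{FKMP20,GR19,BBEFP20,G22}. Our argument has three ingredients.
\begin{itemize}
\item We make a second copy over a set that contains the first copy. Such steps occur in the search of Dougherty, Freiling and Zeger \cite{DFZ11}; see Remark~\ref{r:dfz}.
\item We average over the symmetries of the access structure, as in \cite{GR19,G22}.
\item We bound the discarded terms from below using the individual shares and the access conditions. These estimates (Section~\ref{s:est}) and their combination are the contribution of this paper.
\end{itemize}

\subsection{Secret Sharing and Matroids}
An \emph{access structure} $\Gamma$ on $\{1,\dots,7\}$ is a monotone family of \emph{qualified} sets. A (perfect) \emph{scheme} for $\Gamma$ is a distribution $(s_0,\dots,s_7)$ with $H(s_0)>0$ such that $s_0$ is a function of the shares of every qualified set and is independent of the shares of every other set. Its information ratio is $\max_{i\ge1}H(s_i)/H(s_0)$. We write $\sigma(\Gamma)$ for the infimum of this ratio over all schemes. The \emph{port} at $0$ of a matroid on $\{0,\dots,7\}$ is the access structure whose qualified sets are those that span $0$.

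Inside $H(\cdot)$ and $I(\cdot)$, the digit $i$ stands for $s_i$. For example, $H(14|05)$ means $H(s_1,s_4|s_0,s_5)$. We rescale entropies so that $H(0)=1$. Then $H(0X)=H(X)$ if $X$ is qualified, and $H(0X)=H(X)+1$ otherwise. Consequently,
\begin{equation}\label{e:jump}
H(Y|X)\ge1
\end{equation}
whenever $X$ is unqualified and $X\cup Y$ is qualified.

\subsection{Access Structures on the Affine Cube}
Identify $\{0,\dots,7\}$ with $\mathbb F_2^3$ through binary digits. The fourteen affine planes are
\begin{gather*}
0123,\ 0145,\ 0167,\ 0246,\ 0257,\ 0347,\ 0356,\\
4567,\ 2367,\ 2345,\ 1357,\ 1346,\ 1256,\ 1247.
\end{gather*}
They are the circuit-hyperplanes of the matroid $AG(3,2)$. Declare some of them \emph{relaxed}, that is, turn them into bases, and call the others \emph{retained}. In the port of the resulting matroid, a set $X$ is qualified exactly when
\begin{itemize}
\item $|X|=3$ and $X\cup\{0\}$ is a retained plane, or
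\item $|X|=4$ and $X$ is not a retained plane, or
\item $|X|\ge5$.
\end{itemize}
The seven structures are given by the following relaxed planes.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l||c|l|}
\hline
$\cA$ & $1256$ & $\cA^*$ & $0356$\\
$\cF$ & $1256,\ 1247$ & $\cF^*$ & $0356,\ 0347$\\
$\cQ$ & $1256,\ 1247,\ 0356$ & $\cQ^*$ & $0356,\ 0347,\ 1256$\\
\hline
$\hF$ & \multicolumn{3}{l|}{$1256,\ 0356$}\\
\hline
\end{tabular}
\end{center}

The underlying matroids are $AG(3,2)'$, $F_8$ and $Q_8$, according to whether one, two or three planes are relaxed. Our labels agree with those of \cite{G22}, except that in $\cA$ and $\cQ^*$ we have renamed the participants by the permutation $(45)(67)$.

\subsection{Lower Bounds From the Copy Lemma}
For arbitrary variables $A,B,C,D,Z$, put
\begin{align*}
\kappa&=I(A;B)-I(A;B|C),\\
V&=\kappa-I(A;B|D)-I(C;D),\\
\varphi_{ABC}(Z)&=\kappa+2I(Z;ABC)\\
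&\quad-I(Z;A)-I(Z;B)-I(Z;C).
\end{align*}
The quantities $\kappa$ and $\varphi_{ABC}(Z)$ are symmetric in $A,B,C$. The quantity $V$ is symmetric in $C,D$; Ingleton's inequality is the statement $V\le0$.

\begin{lem}\label{l:id}
If $I(Z;D|ABC)=0$, then
\begin{align*}
\varphi_{ABC}(Z)=V&+I(C;D|Z)+I(A;B|DZ)\\
&+I(Z;D|A)+I(Z;D|B)\\
&+I(Z;AB|CD)+I(Z;C|ABD).
\end{align*}
\end{lem}
\begin{proof}
Expand the first two terms after $V$ by \eqref{e:S1}, and the last four by the chain rule. The six terms add up to
\begin{multline*}
I(C;D)+I(A;B|D)+2I(Z;ABCD)\\
-I(Z;A)-I(Z;B)-I(Z;C).
\end{multline*}
By hypothesis, $I(Z;ABCD)=I(Z;ABC)$.
\end{proof}

The value $\varphi_{ABC}(Z)$ depends only on the law of $(A,B,C,Z)$. Any such law can be joined with that of $(A,B,C,D)$ so that the hypothesis of Lemma~\ref{l:id} holds. Hence \emph{a lower bound on $\varphi_{ABC}(Z)$ obtained from the lemma, and not involving $Z$, holds for every $Z$}. The next two lemmas give upper bounds for particular choices of $Z$.

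\begin{lem}[First copy]\label{l:first}
If $C'$ is a copy of $C$ over $AB$, then
\begin{multline*}
\varphi_{ABC}(C')=I(A;B|C)+I(A;C|B)+I(B;C|A)\\
-I(A;B|CC')-I(C;C'|A)-I(C;C'|B).
\end{multline*}
\end{lem}
\begin{proof}
Since $I(C';ABC)=I(C;AB)$, the definition gives
\begin{equation}\label{e:phi1}
\varphi_{ABC}(C')=\kappa+I(A;C|B)+I(B;C|A)-I(C;C').
\end{equation}
Also $\kappa=I(A;C)+I(B;C)-I(C;AB)$. Therefore \eqref{e:S1} yields
\begin{multline*}
I(A;B|CC')=I(A;B|C)-\kappa+I(C;C')\\
-I(C;C'|A)-I(C;C'|B).
\end{multline*}
Eliminate $I(C;C')$ between the two equations.
\end{proof}

\begin{lem}[Second copy]\label{l:second}
Suppose that $I(X;Y|AB)=0$, and let $A'$ be a copy of $A$ over $BXY$. Then
\begin{multline}\label{e:second}
\varphi_{ABX}(A')+\varphi_{ABY}(A')\le I(A;X|B)+I(A;Y|B)\\
+2I(B;X|A)+2I(B;Y|A)+2I(A;B|XY).
\end{multline}
In particular, if $Y$ is a copy of $X$ over $AB$, then
\begin{equation}\label{e:second2}
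\varphi_{ABX}(A')\le I(A;X|B)+2I(B;X|A)+I(A;B|XY).
\end{equation}
\end{lem}
\begin{proof}
The triple $(A',B,X)$ is distributed as $(A,B,X)$, so
\begin{align*}
\varphi_{ABX}(A')&=2I(A';ABX)-I(A';BX)-I(A';A)\\
&=I(A';A|BX)+I(A';X|AB)+I(A';B|A).
\end{align*}
The first term satisfies
\begin{align*}
I(A';A|BX)&=I(A';AY|BX)-I(A';Y|ABX)\\
&=I(A;Y|BX)-I(A';Y|ABX)\\
&\le I(A;Y|B)-I(A';Y|AB),
\end{align*}
where the last line uses $I(X;Y|AB)=0$ twice. The third term satisfies
\begin{align*}
I(A';B|A)&\le I(XY;B|A)+I(A';AB|XY)\\
&\le I(X;B|A)+I(Y;B|A)+I(A;B|XY).
\end{align*}
Add these estimates to the ones with $X$ and $Y$ exchanged. The terms $I(A';X|AB)$ and $I(A';Y|AB)$ cancel, and we get \eqref{e:second}. If $Y$ is a copy of $X$ over $AB$, the joint law is symmetric in $X,Y$, which gives \eqref{e:second2}.
\end{proof}

\begin{rem}\label{r:dfz}
Lemmas~\ref{l:id} and~\ref{l:first} together are the identity by which the Zhang--Yeung inequality is proved in \cite[Theorem~3]{DFZ11}. Adding \eqref{e:second2} and discarding the nonnegative terms gives
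\[
2V\le I(A;B|C)+2I(A;C|B)+3I(B;C|A).
\]
Up to exchanging $A$ and $B$, this is entry~5 in \cite[Section~VIII]{DFZ11}. We will need the discarded terms.
\end{rem}

\section{Symmetries}\label{s:Sym}\label{s:sym}
\subsection{Symmetric Schemes}
Call a scheme \emph{symmetric} if its entropy function is invariant under all automorphisms of $\Gamma$, and all shares have the same entropy. We denote this entropy by $1+\delta$. The following is the averaging argument of \cite{G22}, followed by padding.

\begin{lem}\label{l:sym}
For every scheme there is a symmetric scheme for the same access structure whose information ratio is not larger.
\end{lem}
\begin{proof}
For each automorphism of $\Gamma$, run an independent instance of the scheme with the participants permuted by that automorphism. Take as the secret the tuple of all the secrets. This makes the entropy function invariant and does not increase the ratio. Then append independent private noise to each share to raise its entropy to the maximum. Shares in the same orbit receive the same amount of noise, so invariance is preserved.
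\end{proof}

From now on all schemes are symmetric, and we bound $\delta$ from below. If $ijk$ is a qualified triple, then $H(0ijk)\le3+3\delta$ and $H(0i)=2+\delta$. Hence
\begin{equation}\label{e:line}
H(jk|0i)\le1+2\delta.
\end{equation}

\subsection{Symmetry Groups of the Access Structures}\label{ss:groups}
An invertible linear map of $\mathbb F_2^3$ that preserves the family of relaxed planes is an automorphism. We use the following ones, all described in \cite{G22}.
\begin{itemize}
\item All seven structures are invariant under $(12)(47)$, $(12)(56)$ and their product $(47)(56)$.
\item The structure $\cF$ is also invariant under $(46)(57)$.
\item The structure $\cA^*$ is also invariant under $(17)(35)$.
\item The structure $\cA$ is invariant under the $24$ linear maps that preserve $\{1,2,5,6\}$.
\end{itemize}
The last group induces every permutation of $\{1,2,5,6\}$. The six retained planes avoiding $0$ meet this set in its six pairs, so the group is transitive on these planes. It is also transitive on the pairs $ij$ with $i\in\{3,4,7\}$ and $j\in\{1,2,5,6\}$.

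\section{Two Positions of the Secret}\label{s:est}
We split the eight variables into four pairs $A,B,C,D$ so that $CD$ is a relaxed plane and the other five unions are retained planes. The secret can lie in $AB$ or in $CD$, and we treat the two cases separately. Throughout, $\varphi$ means $\varphi_{ABC}$.

\subsection{The Secret Outside the Relaxed Plane}\label{ss:out}
Let $\Gamma\in\{\cA,\cF,\cQ,\hF\}$, and put
\[
A=04,\quad B=37,\quad C=15,\quad D=26.
\]
The sets $347$, $145$, $246$ and $1256$ are qualified, while $1357$ and $2367$ are not. Let $A'D'=0'4'2'6'$ be a copy of $AD$ over $BC$. Define
\begin{align*}
\theta&=I(4;C)=I(4;D),&\lambda&=I(4;B),\\
d&=I(B;C|A),&\mu&=H(ABC)-4,\\
x&=I(A;A'|B),&y&=I(A';D|A),
\end{align*}
and $v=1-3\delta+\theta+\lambda$.

We first collect some elementary estimates. Since $145$ is qualified, $I(A;B|C)=H(4|C)-H(4|BC)$, and $H(4|BC)\ge1$ by \eqref{e:jump}. This and two analogous computations give
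\begin{equation}\label{e:small}
\begin{gathered}
I(A;B|C)\le\delta-\theta,\qquad I(A;B|D)\le\delta-\theta,\\
I(A;C|B)\le\delta-\lambda.
\end{gathered}
\end{equation}
As $I(A;B)=1+\lambda$, it follows that
\begin{equation}\label{e:V}
V+I(C;D)\ge1-2\delta+2\theta+\lambda.
\end{equation}
For $i\in\{4,7\}$ and $j\in\{1,2,5,6\}$, the symmetry $(47)(56)$ shows that $I(i;j)\le\theta$. Thus
\begin{equation}\label{e:pairs}
H(ij)\ge2+2\delta-\theta,\qquad H(47)\ge2+2\delta-\lambda.
\end{equation}
Every unqualified $X\subseteq\{1,3,4,5,7\}$ has $H(X)+1=H(0X)\le H(ABC)$, that is,
\begin{equation}\label{e:mu}
H(X)\le3+\mu.
\end{equation}
Finally, $d=H(B|A)+H(C|A)-H(BC|A)$, so by \eqref{e:line},
\begin{equation}\label{e:d}
d\le5\delta-\mu.
\end{equation}

\begin{prop}\label{p:out}
For $\Gamma\in\{\cA,\cF,\cQ,\hF\}$ we have
\begin{gather}
\varphi(A')\ge v+y,\label{e:o1}\\
\varphi(A')+v+x\le5\delta+d.\label{e:o2}
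\end{gather}
Consequently,
\begin{equation}\label{e:o3}
2+x+y+2\theta+2\lambda\le11\delta+d\le16\delta-\mu.
\end{equation}
\end{prop}
\begin{proof}
We first show that $\varphi(Z)\ge v$ for every $Z$. By \eqref{e:jump},
\[
I(C;D)-I(C;6)=H(2|6)-H(2|156)\le\delta.
\]
Since $I(A;6)=I(4;6)\le\theta$, we have $I(Z;6)\le\theta+I(Z;D|A)$. So \eqref{e:S2} gives
\begin{align*}
I(C;D|Z)+I(Z;D|A)&\ge I(C;6)-\theta\\
&\ge I(C;D)-\delta-\theta.
\end{align*}
The claim follows from Lemma~\ref{l:id} and \eqref{e:V}.

For $Z=A'$ we use the share $5$ in place of $6$. We have $I(A';5)=I(A;5)\le\theta$ and
\[
I(C;D)-I(5;D)=H(1|5)-H(1|256)\le\delta.
\]
Hence $I(C;D|A')\ge I(C;D)-\delta-\theta$. The term $I(A';D|A)=y$ of Lemma~\ref{l:id} has not been used, so \eqref{e:o1} follows.

Put $w=I(B;C|AA')$. Lemma~\ref{l:first}, with $A$ and $C$ exchanged, and \eqref{e:small} give
\begin{equation}\label{e:o4}
\varphi(A')\le2\delta+d-w-x.
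\end{equation}
Let $C'$ be a copy of $C$ over $BAA'$. Apply \eqref{e:second2} with $(C,B,A,A')$ in place of $(A,B,X,Y)$:
\[
v\le\varphi(C')\le I(A;C|B)+2I(A;B|C)+w\le3\delta+w.
\]
Adding this to \eqref{e:o4} proves \eqref{e:o2}. Then \eqref{e:o3} follows from \eqref{e:o1}, \eqref{e:o2} and \eqref{e:d}.
\end{proof}

Inequality \eqref{e:o3} is weak when $\mu$ is small. The next proposition covers that case.

\begin{prop}\label{p:mu}
For $\Gamma=\cQ$, $\cF$ and $\cA$, respectively,
\begin{align}
7\delta&\le3\mu+x+2\theta+2\lambda,\label{e:Q}\\
\varphi(A')&\ge1+2\delta-2\mu,\label{e:F}\\
1+10\delta&\le6\mu+5\theta+x+y.\label{e:A}
\end{align}
\end{prop}
\begin{proof}
For a set $X$ of original variables, write $u(X)=I(4';X)$. This function is monotone, and $u(X)=I(4;X)$ for $X\subseteq BC$. Moreover,
\begin{equation}\label{e:u}
u(X)\le I(4;BC)\le\delta,\qquad u(AB)\le\lambda+x.
\end{equation}

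\smallskip
\emph{The structure $\cQ$.} Expanding $I(1;5|47\,4')\ge0$ by \eqref{e:S1} gives
\[
u(47)\ge u(147)+u(457)-u(1457)-I(1;5|47).
\]
By \eqref{e:pairs} and \eqref{e:mu},
\[
u(147)\ge I(4;17)=H(4)+H(17)-H(147)\ge3\delta-\theta-\mu,
\]
and the same bound holds for $u(457)$. By \eqref{e:jump}, \eqref{e:pairs} and \eqref{e:mu},
\[
I(1;5|47)\le H(147)-H(47)-1\le\mu-2\delta+\lambda.
\]
Together with \eqref{e:u}, this gives
\[
\lambda+x\ge u(47)\ge7\delta-3\mu-2\theta-\lambda,
\]
which is \eqref{e:Q}.

\smallskip
\emph{The structure $\cF$.} We improve the estimate of $I(C;D|A')$. We have
\begin{align*}
I(C;D|A')&\ge I(C;6|A')+I(5;2|6A'),\\
I(C;6|A')&=I(C;6)+I(A';6|C)-I(A';6),\\
I(5;2|6A')&\ge I(5;2|6)-I(A';5|6).
\end{align*}
Since $I(C;D)=I(C;6)+I(5;2|6)+I(1;2|56)$, these give
\begin{multline}\label{e:F1}
I(C;D)-I(C;D|A')\\
\le I(1;2|56)+I(A';56)-I(A';6|C).
\end{multline}
The symmetry $(46)(57)$ maps $156$ to $147$ and $56$ to $47$. So, as above,
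\begin{equation}\label{e:F2}
I(1;2|56)\le H(156)-H(56)-1\le\mu-2\delta+\lambda.
\end{equation}

To bound the other terms of \eqref{e:F1}, we use the unqualified set $T=4567$. As $347$ is qualified,
\[
H(0|TA')\le H(3|57A')=H(3|0457).
\]
Also $I(A';0T)\le I(A;BC)\le1+\delta$. Therefore
\begin{align*}
I(A';T)&=I(A';0T)-1+H(0|TA')\\
&\le\delta+H(3|0457).
\end{align*}
On the other hand,
\begin{align*}
I(A';T|56)&\ge u(T)-u(56)\ge u(57)-u(156)\\
&\ge I(4;57)-\theta-I(A';6|C).
\end{align*}
Subtract the second estimate from the first. Using $H(3|0457)\le3+\mu-H(457)$ and \eqref{e:pairs}, we obtain
\begin{align*}
I(A';56)-I(A';6|C)&\le\delta+\theta+3+\mu-H(4)-H(57)\\
&\le\mu-2\delta+2\theta.
\end{align*}
Substitute this and \eqref{e:F2} in \eqref{e:F1}. Lemma~\ref{l:id} and \eqref{e:V} now give \eqref{e:F}.

\smallskip
\emph{The structure $\cA$.} We estimate $I(A';AD)$ from both sides. By \eqref{e:phi1} with $A$ and $C$ exchanged,
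\[
I(A';A)=I(A;B)+I(A;C|B)-\varphi(A').
\]
Hence, by \eqref{e:small} and \eqref{e:o1},
\begin{equation}\label{e:A1}
I(A';AD)=I(A';A)+y\le1+\delta-v=4\delta-\theta-\lambda.
\end{equation}

For the lower estimate, let $(j,P,Q)$ be $(6,57,13)$ or $(2,35,17)$, and put $R=4j$. In both cases $PQ=BC$, and $RP$ and $RQ$ are retained planes avoiding $0$. By the transitivity noted in Section~\ref{ss:groups}, both planes have entropy $H(1357)\le3+\mu$. For the same reason, each of $P,Q,R$ has entropy at least $2+2\delta-\theta$.

Apply \eqref{e:S3} with $X=j'$ and $W=R4'$, and then \eqref{e:S1}:
\begin{align*}
H(j'|R4')&\le H(j'|P4')+H(j'|Q4')+I(P;Q|R4')\\
&\le H(j|P4)+H(j|Q4)+I(P;Q|R)\\
&\quad+\delta+u(AD)-I(4;P)-I(4;Q).
\end{align*}
Here
\begin{align*}
H(j|P4)-I(4;P)&=H(RP)-H(4)-H(P)\\
&\le\mu-3\delta+\theta,
\end{align*}
and likewise for $Q$. By \eqref{e:jump},
\[
I(P;Q|R)\le H(RP)-H(R)-1\le\mu-2\delta+\theta.
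\]
So $H(j'|R4')\le3\mu-7\delta+3\theta+u(AD)$ for $j=2$ and $j=6$.

Since $246$ is qualified, $0'$ is a function of $2'4'6'$. It follows that
\begin{align*}
I(A';AD)&=u(AD)+1-H(0'|AD\,4')\\
&\ge1-6\mu+14\delta-6\theta-u(AD).
\end{align*}
Finally, $u(AD)\le u(A)+y\le\lambda+x+y$ by \eqref{e:u}. Comparing with \eqref{e:A1} gives \eqref{e:A}.
\end{proof}

\subsection{The Secret in the Relaxed Plane}\label{ss:in}
Now let $\Gamma\in\{\cA^*,\cF^*,\cQ^*,\hF\}$, and put
\[
A=14,\quad B=27,\quad C=05,\quad D=36.
\]
The sets $145$ and $257$ are qualified, while $1247$, $1346$, $2367$ and $356$ are not. We will also use that $123$ and $167$ are qualified. The symmetry $(12)(47)$ exchanges $A$ and $B$ and fixes $C$ and $D$. Define
\begin{align*}
\beta&=I(A;B|C),&\gamma&=I(A;C|B)=I(B;C|A),\\
\varepsilon&=I(A;B|D),&\zeta&=I(A;D|B)=I(B;D|A),\\
\eta&=H(4|1BC),&\rho&=H(3|ABC).
\end{align*}
The access conditions give $I(C;D)=I(5;D)$ and
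\begin{equation}\label{e:gamma}
\begin{gathered}
\gamma=H(5|B)-H(5|AB)\le\delta,\\
\kappa=I(A;C)-\gamma=1+I(A;5)-\gamma.
\end{gathered}
\end{equation}

\begin{lem}\label{l:shannon}
The following inequalities hold:
\begin{gather}
H(B|A)\le\delta+H(B|AC),\label{e:BA}\\
\beta+\zeta\le3\delta,\label{e:bz}\\
\beta+\varepsilon+\eta\le4\delta,\label{e:be}\\
\beta+\varepsilon+H(5|D)\le1+4\delta+\rho,\label{e:br}\\
\varepsilon+H(4|1BD)-H(4|1CD)\le H(5|D)-1+\delta.\label{e:xi}
\end{gather}
\end{lem}
\begin{proof}
Inequality \eqref{e:BA} follows from
\[
H(B|A)+1=H(0B|A)\le H(5|A)+H(B|AC).
\]
By \eqref{e:line}, $\beta\le1+2\delta-H(B|AC)$. By \eqref{e:jump}, $\zeta\le H(B|A)-1$. Together with \eqref{e:BA}, these give \eqref{e:bz}.

Again by \eqref{e:line} and \eqref{e:jump},
\begin{align}
\beta&\le2+4\delta-H(AB|C),\label{e:b}\\
\varepsilon&\le H(B|D)-1\le H(127|36)-2.\label{e:e}
\end{align}
The sets $1267$ and $1236$ are qualified and $126$ is not. Hence $I(3;127|6)\ge I(3;0|126)=1$, and
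\[
H(127|36)\le H(127|6)-1=H(127|06).
\]
By the symmetry $(12)(56)$, the right side equals $H(127|05)=H(AB|C)-\eta$. This proves \eqref{e:be}.

The same symmetry gives $H(AB|6)=H(AB|5)=H(AB|C)+1$ and $H(3|AB6)=\rho$. So by \eqref{e:e},
\begin{align*}
\varepsilon&\le H(AB|36)-2\\
&=H(AB|6)-I(3;AB|6)-2\\
&=H(AB|C)-1-H(3|6)+\rho.
\end{align*}
All shares have equal entropy, so
\[
H(5|D)\le H(5|3)=H(6|3)=H(3|6).
\]
Adding \eqref{e:b} proves \eqref{e:br}.

Finally,
\[
\varepsilon+H(4|1BD)=H(A|D)-H(1|BD)\le H(A|D)-1.
\]
As $1346$ is unqualified and $1356$ is qualified,
\begin{align*}
H(A|D)+1&\le H(AC|D)=H(15|D)+H(4|1CD)\\
&\le1+\delta+H(5|D)+H(4|1CD).
\end{align*}
These two estimates give \eqref{e:xi}.
\end{proof}

\begin{prop}\label{p:in}
For $\Gamma\in\{\cA^*,\cF^*,\cQ^*,\hF\}$ we have
\begin{align}
2&\le7\gamma+5\delta+\rho,\label{e:i1}\\
6&\le35\delta+3\zeta,\label{e:i2}\\
2&\le14\delta-\zeta.\label{e:i3}
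\end{align}
\end{prop}
\begin{proof}
\emph{Step 1: lower bounds on $\varphi$.} For any $Z$,
\begin{align*}
I(A;B|DZ)&\ge I(4;B|1DZ)\\
&\ge H(4|1CDZ)-H(4|1BD),
\end{align*}
and $H(4|1CDZ)\ge H(4|1CD)-I(Z;AB|CD)$. Therefore
\begin{equation}\label{e:slack}
I(A;B|DZ)+I(Z;AB|CD)\ge\xi,
\end{equation}
where $\xi=H(4|1CD)-H(4|1BD)$. By \eqref{e:xi} and \eqref{e:gamma},
\[
V+\xi\ge\kappa-I(5;D)-H(5|D)+1-\delta=\kappa-2\delta\ge1-3\delta.
\]
The proof of \eqref{e:slack} also works with $C$ and $D$ exchanged. The right side then becomes $H(4|1CD)-\eta$, which is at least $\xi-\eta$. So Lemma~\ref{l:id} shows that, for every $Z$,
\begin{equation}\label{e:all}
\varphi_{ABC}(Z)\ge1-3\delta,\qquad\varphi_{ABD}(Z)\ge1-3\delta-\eta.
\end{equation}

We can also use the term $I(C;D|Z)$, which is at least $I(5;D)-I(Z;5)$ by \eqref{e:S2}. If $I(Z;D|ABC)=0$, then Lemma~\ref{l:id} and \eqref{e:gamma} give
\begin{multline}\label{e:J}
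\varphi(Z)\ge1-\gamma-\varepsilon+I(A;5)-I(Z;5)\\
+I(A;B|DZ)+I(Z;AB|CD).
\end{multline}

\smallskip
\emph{Step 2: the first copy.} Let $C'$ be a copy of $C$ over $AB$, and put
\[
w=I(A;B|CC'),\qquad w'=I(A;B|DC').
\]
By Lemma~\ref{l:first},
\[
\varphi(C')\le\beta+2\gamma-w-I(C;C'|A).
\]
With \eqref{e:all}, this gives
\begin{equation}\label{e:c1}
1+w\le5\delta+\beta.
\end{equation}
Since $I(C';5)\le I(A;5)+I(C;C'|A)$, with \eqref{e:J} it gives
\begin{equation}\label{e:c0}
1+w+w'+I(C';AB|CD)\le\beta+\varepsilon+3\gamma.
\end{equation}
We use \eqref{e:c0} in two ways. By \eqref{e:be},
\begin{equation}\label{e:c2}
1+w+w'\le7\delta-\eta.
\end{equation}
By \eqref{e:slack} and \eqref{e:xi},
\begin{equation}\label{e:c3}
2+w\le\beta+3\gamma+\delta+H(5|D).
\end{equation}

\smallskip
\emph{Step 3: the second copies.} Let $A'$ be a copy of $A$ over $BCC'$. By \eqref{e:second2}, $\varphi(A')\le3\gamma+w$. Note that $I(A';D|ABC)=0$ and $I(A';5)=I(A;5)$. So \eqref{e:all} and \eqref{e:J} give, respectively,
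\begin{align}
1&\le6\delta+w,\label{e:c4}\\
1&\le4\gamma+\varepsilon+w.\label{e:c5}
\end{align}
Next let $A''$ be a copy of $A$ over $BDC'$. As $I(D;C'|AB)=0$, inequality \eqref{e:second} gives
\[
\varphi_{ABC'}(A'')+\varphi_{ABD}(A'')\le3\gamma+3\zeta+2w'.
\]
The triple $(A,B,C')$ is distributed as $(A,B,C)$, so \eqref{e:all} applies to both terms on the left. Hence
\begin{equation}\label{e:c6}
2\le9\delta+\eta+3\zeta+2w'.
\end{equation}

\smallskip
\emph{Step 4: summation.} Adding \eqref{e:c3}, \eqref{e:c5} and \eqref{e:br} gives \eqref{e:i1}. Adding twice \eqref{e:c2}, twice \eqref{e:c4} and \eqref{e:c6} gives \eqref{e:i2}. Adding \eqref{e:c1}, \eqref{e:c4} and \eqref{e:bz} gives \eqref{e:i3}.
\end{proof}

\section{Main Results}\label{s:main}
\begin{thm}[Main Result]\label{t:main}
The information ratios of the seven access structures, taken over all perfect schemes, satisfy:
\begin{itemize}
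\item $\sigma(\cA^*)\ge7/6$,
\item $\sigma(\hF)\ge131/113$,
\item $\sigma(\Gamma)\ge89/77$ for $\Gamma\in\{\cF^*,\cQ^*\}$,
\item $\sigma(\cA)\ge99/86$,
\item $\sigma(\cF)\ge31/27$,
\item $\sigma(\cQ)\ge47/41$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma~\ref{l:sym}, it is enough to bound the ratio $1+\delta$ of a symmetric scheme. The first three cases use the notation of Section~\ref{ss:in}, and the last three use that of Section~\ref{ss:out}.

\smallskip
\emph{The structure $\cA^*$.} The symmetry $(17)(35)$ preserves $AB$, so
\[
\rho\le H(3|0AB)=H(5|0AB)=H(5|AB)-1.
\]
By \eqref{e:gamma}, $\gamma\le\delta-\rho$. Then \eqref{e:i1} gives $2\le12\delta$.

\smallskip
\emph{The structure $\hF$.} Both parts of Section~\ref{s:est} apply to the same scheme. In the present notation, the quantity $d$ of Section~\ref{ss:out} is $H(37|04)-H(37|AC)$. By \eqref{e:line},
\[
d\le1+2\delta-H(37|AC).
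\]
Put $t=H(2|13457)$, which equals $H(2|13467)$ by the symmetry $(47)(56)$. Expanding $H(237|AC)$ in two ways gives
\[
H(B|AC)+\rho=H(37|AC)+t.
\]
By \eqref{e:jump}, $H(B|AD)=H(7|AD)+t\ge1+t$. Together with \eqref{e:BA}, this gives
\[
\zeta\le\delta+H(B|AC)-1-t.
\]
The last three displays imply $d+\rho+\zeta\le3\delta$.

Now $2\le11\delta+d$ by \eqref{e:o3}, and $2\le12\delta+\rho$ by \eqref{e:i1}. Hence $4\le26\delta-\zeta$. Adding three times this inequality to \eqref{e:i2} gives $18\le113\delta$.

\smallskip
\emph{The structures $\cF^*$ and $\cQ^*$.} Adding three times \eqref{e:i3} to \eqref{e:i2} gives $12\le77\delta$.

\smallskip
\emph{The structure $\cA$.} Add \eqref{e:A} to six times the inequality between the outer members of \eqref{e:o3}. The terms in $\mu$ cancel, and $x,y,\theta,\lambda\ge0$. So $13\le86\delta$.

\smallskip
\emph{The structure $\cF$.} Substitute \eqref{e:F}, \eqref{e:d} and $v\ge1-3\delta$ in \eqref{e:o2}. This gives $2\le11\delta+\mu$. By \eqref{e:o3}, $2\le16\delta-\mu$. So $4\le27\delta$.

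\smallskip
\emph{The structure $\cQ$.} Add \eqref{e:Q} to three times the inequality between the outer members of \eqref{e:o3}. This gives $6\le41\delta$.
\end{proof}

\begin{rem}[A sanity check]
Suppose that the second copy is omitted in Section~\ref{ss:out}. Then \eqref{e:o1}, \eqref{e:o4} and \eqref{e:d} give only
\[
1+\mu+x+y+\theta+\lambda\le10\delta.
\]
With \eqref{e:A}, this yields $7\le50\delta$ for $\cA$. For $\cF$, inequalities \eqref{e:F}, \eqref{e:o4} and \eqref{e:d} give $1\le5\delta+\mu$, and hence $2\le15\delta$. These are exactly the values $57/50$ and $17/15$ computed in \cite{G22}, where the same first copy is used up to symmetry and relabeling.
\end{rem}

\begin{rem}
We do not claim that any of our bounds is optimal. For $\cQ$ and $\cQ^*$, the best linear schemes have information ratio $4/3$ \cite{FKMP20}, so a substantial gap remains.
\end{rem}

\end{document}
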